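# Exact control conditions for regularized incremental algorithms without common solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study viscosity algorithms in Hilbert spaces that evaluate several operators one after another, when these operators need not have a common zero. The step sizes $h_n$ tend to zero and are not summable.

For sums of at least three convex, locally exp-concave functions with Lipschitz gradients, we characterize the step sizes and visiting orders for which the incremental gradient method converges on every solvable problem. The viscosity weights $\alpha_n=o(h_n)$ are either zero, giving weak convergence, or nonsummable, giving norm convergence. In the first case the condition is $\sum h_n|q_n|^2<\infty$, where $q_n$ is a discounted imbalance of the visiting order.

For the algorithm of Cho, Latif and Qin, with $\beta_n=1-h_n$ and $\alpha_n/h_n$ nonincreasing, we find necessary and sufficient conditions for strong convergence to the viscosity solution of the associated three-operator inclusion. We also show that under-relaxed cyclic projections onto three or more closed convex sets converge weakly on every problem with a least squares solution if and only if $\sum h_n^3<\infty$.

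*Keywords:* Monotone mapping, strict pseudocontraction, viscosity approximation, incremental method, inconsistent feasibility problem.

*2020 MSC:* 47H05, 47H09, 47J25, 90C25.

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $Proj_C$ is the metric projection. Euclidean norms are written $|\cdot|$. The letter $M$ denotes constants independent of $n$, which may change from line to line. We use standard facts on convex functions and monotone operators from [3].

A mapping $S:C\to C$ is a *Meir–Keeler contraction* if for each $\epsilon>0$ there is $\eta>0$ such that $\|x-y\|<\epsilon+\eta$ implies $\|Sx-Sy\|<\epsilon$. Such a mapping is nonexpansive. By [14], for each nonempty closed convex $Z\subset C$ there is exactly one point $\bar x=Proj_ZS\bar x$. It satisfies $\langle S\bar x-\bar x,z-\bar x\rangle\le0$ for all $z\in Z$.

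A mapping $A:C\to H$ is *inverse $\kappa$-strongly monotone*, where $\kappa>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
A mapping $T:C\to C$ is *strictly pseudocontractive* exactly when $I-T$ has this property for some $\kappa$.

A function $f:H\to\mathbb R$ is *locally exp-concave* if every point is the center of a ball on which $e^{-cf}$ is concave for some $c>0$. Examples are least squares losses, logistic losses and $\frac12\operatorname{dist}(\cdot,C)^2$. For the last one, note that the distance is convex and that $e^{-ct^2/2}$ is concave and decreasing on $[0,c^{-1/2}]$.

Let $B$ be maximal monotone. Cho, Latif and Qin [7] studied the iteration
$$\begin{cases}z_n=\alpha_nSx_n+(1-\alpha_n)\big(\beta_nx_n+(1-\beta_n)Tx_n\big),\\ x_{n+1}=\gamma_ny_n+(1-\gamma_n)x_n,\qquad y_n\approx(I+h_nB)^{-1}(z_n-h_nAz_n).\end{cases}\tag{1.1}$$
They assume that $(A+B)^{-1}(0)$ meets $Fix(T)$, and they keep $h_n$ and $1-\beta_n$ away from zero. With noisy or conflicting data the two sets may be disjoint, and the natural problem is then
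$$0\in Ax+Bx+(I-T)x.\tag{1.2}$$
Fixed step sizes solve (1.2) if $A$ and $T$ are evaluated at the same point. In (1.1), as in other incremental methods, they are evaluated successively, and in general the step sizes must vanish. We ask exactly how fast.

The classical sufficient condition is $\sum h_n=\infty$, $\sum h_n^2<\infty$; see Robbins and Monro [19], Passty [18] and Bertsekas [4]. Sufficient conditions for a regularized incremental method are given in [1], and thresholds for vanishing resolvent parameters in other viscosity schemes are studied in [22]. For smooth convex functions, Mishchenko, Khaled and Richtárik [15, 16] showed that one pass through the functions adds only a cubic error to the squared distance from a solution. Cube summable steps also appear in [12]. Thus the sufficiency of a cubic condition is to be expected, but these works do not show that it is necessary.

The same question arises for projections onto sets with empty intersection. For hyperplanes, strongly under-relaxed cyclic projections approach a least squares solution [5]. De Pierro [10] conjectured this for general convex sets in two forms: for the limit cycles as a constant parameter tends to zero, and for a parameter that tends to zero during the iteration; see [2, 6]. Cominetti, Roshchina and Williamson [9] disproved the first form. Their example does not determine which parameter sequences are admissible in the second.

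We answer these questions, and for gradients we allow an arbitrary visiting order. A *control* is any sequence $\{i_n\}$ in $\{1,\dots,m\}$. Consider
$$x_{n+1}=\alpha_nSx_n+(1-\alpha_n)x_n-h_n\nabla f_{i_n}(x_n),\tag{1.3}$$
where
$$h_n>0,\quad\alpha_n\ge0,\quad\alpha_n+h_n\le1,\quad h_n\to0,\quad\sum h_n=\infty,\quad\alpha_n/h_n\to0.\tag{1.4}$$
Let $\xi_n\in\mathbb R^m$ be the $i_n$-th coordinate vector minus $(\frac1m,\dots,\frac1m)$. The *imbalance* of the control is defined by
$$q_0=0,\qquad q_{n+1}=(1-h_n)q_n+h_n\xi_n.\tag{1.5}$$
Its coordinates $q_{n,i}$ have sum zero, $|q_n|\le1$, and $|q_{n+1}-q_n|\le2h_n$.

For a real sequence $\{e_n\}$, we write $e_n\prec\alpha_n$ if for every $\eta>0$ there is $N$ such that
$$\sum_{n=k}^le_n\le\eta\Big(1+\sum_{n=k}^l\alpha_n\Big),\quad\forall\, l\ge k\ge N.$$
This relation is preserved by sums and positive multiples. It holds if $e_n\le o(\alpha_n)$, and if $\sum e_n$ converges. When $\alpha_n\equiv0$ and $e_n\ge0$, it means $\sum e_n<\infty$.

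Theorem 2.1 concerns $m\ge3$ smooth convex locally exp-concave functions, under (1.4), with zero or nonsummable weights. It shows that $h_n|q_n|^2\prec\alpha_n$ is the exact condition for (1.3) to converge on every solvable problem. For equations with a single stable root, the Kushner–Clark condition is known to be necessary and sufficient [21]. Here that condition corresponds to $q_n\to0$, which is not enough when solutions are not unique. Theorems 2.4 and 2.5 concern complete passes through the operators. They need no exp-concavity, allow a set-valued term, and show that the exponent three is exact.

Several ideas are borrowed. The shifted comparison points come from [15], and the corrections to our Lyapunov functions follow the perturbed test function method [11]. As in [9], our counterexample oscillates along a segment of least squares solutions in $\mathbb R^3$. Its mechanism, a drift along the solution set caused by varying curvature, is familiar for stochastic gradient descent [13].

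We need five lemmas.

**Lemma 1.1** ([20])**.** *If $S$ is a Meir–Keeler contraction on $C$ and $\epsilon>0$, there is $Q\in(0,1)$ such that $\|Sx-Sy\|\le Q\|x-y\|$ whenever $\|x-y\|\ge\epsilon$.*

**Lemma 1.2** ([17, 18])**.** *Let $Z\subset H$ be nonempty, and let $\|x_n-v\|$ converge for every $v\in Z$. Let $\tilde x_n$ be either $x_n$ or $\sum_{k\le n}h_kx_k/\sum_{k\le n}h_k$, where $h_k>0$ and $\sum h_k=\infty$. If all weak cluster points of $\{\tilde x_n\}$ lie in $Z$, then $\{\tilde x_n\}$ converges weakly.*

**Lemma 1.3.** *Let $\alpha_n\ge0$, $\sum\alpha_n=\infty$, $e_n\prec\alpha_n$ and $c>0$. Let $\{U_n\}$ be bounded below, with $\limsup(U_{n+1}-U_n)\le0$. If $U_{n+1}\le U_n-c\alpha_n+e_n$ for all large $n$ with $U_n>\delta$, then $\limsup U_n\le\delta$.*

*Proof.* Let $0<\eta<c/2$. If $k$ is large and $U_n>\delta$ for $k\le n\le l$, then
$$U_{l+1}\le U_k+\eta-\frac c2\sum_{n=k}^l\alpha_n.$$
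Hence every run above $\delta$ ends. A sufficiently late run starts at a value at most $\delta+\eta$, and so never exceeds $\delta+2\eta$. □

**Lemma 1.4.** *Let $S$ be a Meir–Keeler contraction on $C$, let $x_n,\bar x\in C$, and put $r_n=\|x_n-\bar x\|^2$. Let $0\le\alpha_n\to0$, $\sum\alpha_n=\infty$, $0\le e_n\prec\alpha_n$ and $d_n\ge0$. Suppose that $W_n=r_n+o(1)(1+r_n)$ and, for large $n$,*
$$W_{n+1}\le W_n+2\alpha_n\langle Sx_n-x_n,x_n-\bar x\rangle-d_n+e_n(1+r_n).$$
*Then $\{x_n\}$ is bounded. If also $2\alpha_n\langle S\bar x-\bar x,x_n-\bar x\rangle-d_n\prec\alpha_n$, then $x_n\to\bar x$.*

*Proof.* Take $\epsilon$ and $Q$ as in Lemma 1.1. Treating $r_n\ge\epsilon^2$ and $r_n<\epsilon^2$ separately gives
$$\langle Sx_n-x_n,x_n-\bar x\rangle\le-(1-Q)(r_n-\epsilon^2)+\langle S\bar x-\bar x,x_n-\bar x\rangle.\tag{1.6}$$
Note that $e_n\to0$, and that $\frac12(1+r_n)\le1+W_n\le2(1+r_n)$ for large $n$.

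First take $\epsilon=1$ and $U_n=\log(1+W_n)$. Then
$$U_{n+1}-U_n\le\frac{W_{n+1}-W_n}{1+W_n}\le M\alpha_n+2e_n.$$
When $U_n$ exceeds a suitable constant, (1.6) improves this bound to $-\frac12(1-Q)\alpha_n+2e_n$. Lemma 1.3 gives boundedness.

Now $W_n=r_n+o(1)$. For any $\epsilon>0$, the additional hypothesis yields
$$W_{n+1}\le W_n-2(1-Q)\alpha_n(r_n-\epsilon^2)+e_n',\qquad e_n'\prec\alpha_n.$$
Lemma 1.3 gives $\limsup W_n\le3\epsilon^2$. □

**Lemma 1.5.** *Assume (1.4) and $m\ge3$.*

*(i) If vectors satisfy $u_{n+1}=(1-h_n)u_n+h_nw_n$, then*
$$h_n|u_n|^2\le|u_n|^2-|u_{n+1}|^2+h_n|w_n|^2,$$
*and $w_n\to0$ implies $u_n\to0$.*

*(ii) If $u_n\ge0$, $|u_{n+1}-u_n|\le Mh_n$ and $h_nu_n\prec\alpha_n$, then $u_n\to0$.*

*(iii) If $h_n|q_n|^2\prec\alpha_n$, then $q_n\to0$ and $h_n^3\prec\alpha_n$.*

*(iv) Suppose that the control consists of consecutive blocks, each a permutation of $1,\dots,m$, and that $\bar h_n/h_n\to1$ for a sequence $\bar h_n$ which is constant on each block. Then $q_n\to0$.*

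*Proof.* (i) This follows from convexity of the squared norm and $\sum h_n=\infty$.

(ii) Suppose that $u_k\ge2\epsilon>0$ for arbitrarily large $k$. Choose $l$ with $\epsilon/(2M)\le\sum_{n=k}^lh_n\le\epsilon/M$. Then $\sum_{n=k}^lh_nu_n\ge\epsilon^2/(2M)$, while $\sum_{n=k}^l\alpha_n\to0$. This is a contradiction.

(iii) Part (ii) gives $q_n\to0$. It remains to check that
$$h_n^3\le10\big(|q_{n+1}|^3-|q_n|^3\big)+124h_n|q_n|^2.$$
If $|q_n|\le h_n/8$, this follows from $|q_{n+1}|\ge h_n|\xi_n|-|q_n|\ge h_n/2$. Otherwise it follows from $h_n^3\le64h_n|q_n|^2$ and $|q_n|^3-|q_{n+1}|^3\le6h_n|q_n|^2$.

(iv) Put $R_n=\sum_{k<n}\bar h_k\xi_k$. Complete blocks contribute zero, so $|R_n|\le m\bar h_n$. Apply (i) to
$$q_{n+1}-R_{n+1}=(1-h_n)(q_n-R_n)+h_n\big((1-\bar h_n/h_n)\xi_n-R_n\big).\tag{1.7}$$
□

## 2. Main results

We begin with arbitrary controls.

**Theorem 2.1.** *Let $m\ge3$, let $\{i_n\}$ be a control, and assume (1.4). Suppose that either $\alpha_n\equiv0$ or $\sum\alpha_n=\infty$. Write $Z=\operatorname{argmin}\sum_if_i$. The following statements are equivalent.*

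*(a) $h_n|q_n|^2\prec\alpha_n$.*

*(b) Let $f_1,\dots,f_m$ be any convex, locally exp-concave functions with Lipschitz gradients on a real Hilbert space $H$, with $Z\neq\emptyset$. Let $S$ be any Meir–Keeler contraction on $H$, and let $x_0\in H$. Then (1.3) converges weakly to a point of $Z$ if $\alpha_n\equiv0$, and in norm to $\bar x=Proj_ZS\bar x$ if $\sum\alpha_n=\infty$.*

*(c) For any nonempty compact convex sets $C_1,\dots,C_m\subset\mathbb R^3$, iteration (1.3) with $f_i=\frac12\operatorname{dist}(\cdot,C_i)^2$ and $S=0$ converges to a point of $Z$ from at least one starting point.*

*Proof of (a)$\Rightarrow$(b).* By Lemma 1.5(iii), $q_n\to0$ and $h_n^3\prec\alpha_n$. Fix $v\in Z$ and put
$$g_i=\nabla f_i(v),\qquad\psi_i(x)=f_i(x)-f_i(v)-\langle g_i,x-v\rangle\ge0.$$
Then $\sum_ig_i=0$. If $L$ is a common Lipschitz constant of the gradients, then
$$\frac1{2L}\|\nabla\psi_i(x)\|^2\le\psi_i(x)\le\langle\nabla\psi_i(x),x-v\rangle.\tag{2.1}$$

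Near $v$, exp-concavity gives $c(f_i(x)-f_i(v))\ge-\log(1-c\langle g_i,x-v\rangle)$. Since $-\log(1-t)\ge t+t^2/4$ for $|t|\le\frac12$, we have $\langle g_i,x-v\rangle^2\le M\psi_i(x)$ on a ball around $v$. Also $\psi_i(v+t(x-v))\le t\psi_i(x)$ for $0\le t\le1$. Rescaling into that ball therefore gives
$$\langle g_i,x-v\rangle^2\le M(1+\|x-v\|)\psi_i(x),\quad\forall x\in H.\tag{2.2}$$

Set
$$r_n=\|x_n-v\|^2,\qquad\theta_n=\Big(\sum_i\psi_i(x_n)\Big)^{1/2},\qquad\sigma_n=(|q_n|+h_n)\sqrt{1+r_n}.$$
Thus $\theta_n^2=\sum_if_i(x_n)-\min\sum_if_i\le Mr_n$. Put $G_n=\sum_iq_{n,i}g_i$ and $u_n=x_n-v+G_n$. From (1.3) and (1.5),
$$u_{n+1}=u_n+\alpha_n(Sx_n-x_n)-h_n\big(\nabla\psi_{i_n}(x_n)+G_n\big).$$
By (2.1) and (2.2), both $|\langle\nabla\psi_{i_n}(x_n),G_n\rangle|$ and $|\langle G_n,x_n-v\rangle|$ are at most $M\theta_n\sigma_n$. Moreover, $\|Sx_n-x_n\|\le M\sqrt{1+r_n}$. Expanding the square, we find
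$$\begin{aligned}\|u_{n+1}\|^2\le{}&\|u_n\|^2+2\alpha_n\langle Sx_n-x_n,x_n-v\rangle-2h_n\psi_{i_n}(x_n)\\&+Mh_n(\theta_n\sigma_n+\sigma_n^2)+o(\alpha_n)(1+r_n).\end{aligned}\tag{2.3}$$

The negative term involves only the active function. To replace it by an average, let $\rho_n=\sum_iq_{n,i}\psi_i(x_n)$. By (1.5),
$$\rho_{n+1}-\rho_n=h_n\Big(\psi_{i_n}(x_n)-\frac{\theta_n^2}m-\rho_n\Big)+\sum_iq_{n+1,i}\big(\psi_i(x_{n+1})-\psi_i(x_n)\big).\tag{2.4}$$
Here $|\rho_n|\le|q_n|\theta_n^2\le M\theta_n\sigma_n$. Since $\|x_{n+1}-x_n\|\le Mh_n\sqrt{1+r_n}$, smoothness and (2.1) give
$$|\psi_i(x_{n+1})-\psi_i(x_n)|\le Mh_n\theta_n\sqrt{1+r_n}+Mh_n^2(1+r_n).$$
So the last sum in (2.4) is at most $Mh_n(\theta_n\sigma_n+\sigma_n^2)$.

Let $W_n=\|u_n\|^2+2\rho_n$, so that $W_n=r_n+o(1)(1+r_n)$. Add twice (2.4) to (2.3) and apply Young's inequality to $\theta_n\sigma_n$. This yields
$$W_{n+1}\le W_n+2\alpha_n\langle Sx_n-x_n,x_n-v\rangle-\frac{h_n\theta_n^2}m+e_n(1+r_n),\tag{2.5}$$
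where $0\le e_n=Mh_n(|q_n|^2+h_n^2)+o(\alpha_n)\prec\alpha_n$.

*Case 1: $\alpha_n\equiv0$.* Then $\sum e_n<\infty$, and for large $n$,
$$0<1+W_{n+1}\le(1+2e_n)(1+W_n)-h_n\theta_n^2/m.$$
Hence $W_n$ and $r_n$ converge, and $\sum h_n\theta_n^2<\infty$. Lemma 1.5(ii) gives $\theta_n\to0$. By weak lower semicontinuity, all weak cluster points of $\{x_n\}$ lie in $Z$. Since $v\in Z$ was arbitrary, Lemma 1.2 applies.

*Case 2: $\sum\alpha_n=\infty$.* Take $v=\bar x$. By Lemma 1.4, $\{x_n\}$ is bounded. For each $\epsilon>0$ there is $\delta>0$ such that
$$\theta_n\le\delta\quad\Longrightarrow\quad\langle S\bar x-\bar x,x_n-\bar x\rangle\le\epsilon.$$
Otherwise weak compactness would give a point of $Z$ violating the variational inequality for $\bar x$. Since $\alpha_n/h_n\to0$, it follows that
$$2\alpha_n\langle S\bar x-\bar x,x_n-\bar x\rangle-h_n\theta_n^2/m\le2\epsilon\alpha_n$$
for large $n$. Lemma 1.4 gives $x_n\to\bar x$. □

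The implication (b)$\Rightarrow$(c) is immediate. For the remaining one we construct a family of test problems.

Let $\Phi$ be the set of continuous convex functions $\varphi:[-1,1]^2\to[0,1]$ with $\varphi(0,t)=0$ for all $t$. It is complete in the uniform metric. Put
$$K_\varphi=\{(a,b,t):|b|\le1,\ |t|\le1,\ \varphi(b,t)\le a\le1\}.$$
Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and let $\omega$ be a primitive cube root of unity. Define
$$\nu_1=1,\quad\nu_2=\omega,\quad d_1=d_2=1,\qquad\nu_i=\omega^2,\quad d_i=\frac1{m-2}\quad(i\ge3).$$
Then $\sum_id_i\nu_i=0$ and $1/m\le d_i\le1$. Let $\nu_i^\perp$ be $\nu_i$ rotated by a right angle, and set
$$C_i=\big\{\big((d_i+a)\nu_i+b\nu_i^\perp,\ t\big):(a,b,t)\in K_\varphi\big\}.\tag{2.6}$$
In the next two statements, $x_n=(p_n,t_n)$ is generated by (1.3) with $f_i=\frac12\operatorname{dist}(\cdot,C_i)^2$ and $S=0$. We write $a_n=\langle p_n,\nu_{i_n}\rangle$ and $b_n=\langle p_n,\nu_{i_n}^\perp\rangle$.

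**Lemma 2.2.** *Assume (1.4) and $m\ge3$. For every $\varphi\in\Phi$ we have $Z=\{0\}\times[-1,1]$. For every control and starting point, $\{x_n\}$ is bounded, and $p_n\to0$ if and only if $q_{n,1},q_{n,2}\to0$. In that case*
$$\sum_{n=k}^lh_n(q_{n,1}^2+h_n^2)\le K\sum_{n=k}^lh_nb_n^2+o(1)\tag{2.7}$$
*as $k\to\infty$, uniformly in $l\ge k$, where $K>0$ depends only on $m$.*

*Proof.* Write $A_i=\nabla f_i=I-Proj_{C_i}$. For $x=(p,t)$, let $x^\circ=(0,t)$. The projection of $x^\circ$ onto $C_i$ is $(d_i\nu_i,\bar t)$, where $\bar t$ is the point of $[-1,1]$ nearest to $t$. Every point of $C_i$ has $\nu_i$-coordinate at least $d_i$, so the $\nu_i$-coordinate of $A_ix-A_ix^\circ$ is at most $\langle p,\nu_i\rangle$. Firm nonexpansiveness of $A_i$ gives
$$\langle A_ix-A_ix^\circ,x-x^\circ\rangle\ge\chi_i(p):=\min\{\langle p,\nu_i\rangle,0\}^2.\tag{2.8}$$
Some $i$ has $\langle p,\nu_i\rangle\le-|p|/2$, so $\sum_i\chi_i(p)\ge|p|^2/4$. Also $\sum_iA_ix^\circ=(0,m(t-\bar t))$. Summing (2.8) shows that $\sum_iA_ix=0$ exactly when $p=0$ and $|t|\le1$. This identifies $Z$.

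The sequence is bounded because $x_{n+1}$ is a convex combination of $0$, $x_n$ and a point of $C_{i_n}$. By (2.8) and nonexpansiveness of $A_i$, for large $n$,
$$p_{n+1}=p_n+h_nd_{i_n}\nu_{i_n}+h_nw_n,\qquad|w_n|\le2|p_n|,\qquad\langle w_n,p_n\rangle\le-\chi_{i_n}(p_n).\tag{2.9}$$
Put
$$\hat q_n=\sum_iq_{n,i}d_i\nu_i=q_{n,1}\Big(1-\frac{\omega^2}{m-2}\Big)+q_{n,2}\Big(\omega-\frac{\omega^2}{m-2}\Big).$$
The two coefficients are linearly independent over $\mathbb R$. Hence $|\hat q_n|$ is comparable to $|q_{n,1}|+|q_{n,2}|$, with constants depending only on $m$. The difference $u_n=p_n-\hat q_n$ satisfies
$$u_{n+1}=u_n+h_n(w_n+\hat q_n)=(1-h_n)u_n+h_n(p_n+w_n).\tag{2.10}$$
If $p_n\to0$, Lemma 1.5(i) gives $u_n\to0$, and so $\hat q_n\to0$.

Conversely, suppose that $\hat q_n\to0$. Then (2.9) and (2.10) give
$$|u_{n+1}|^2\le|u_n|^2-2h_n\chi_{i_n}(p_n)+o(h_n).$$
Let $\rho_n=\sum_iq_{n,i}\chi_i(p_n)=\sum_{i=1}^2q_{n,i}(\chi_i-\chi_3)(p_n)$. The computation in (2.4) shows that
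$$\rho_{n+1}-\rho_n=h_n\Big(\chi_{i_n}(p_n)-\frac1m\sum_i\chi_i(p_n)\Big)+o(h_n).$$
Thus $V_n=|u_n|^2+2\rho_n=|p_n|^2+o(1)$ satisfies $V_{n+1}\le V_n-h_n|p_n|^2/(2m)+o(h_n)$. Lemma 1.3, with $h_n$ in place of $\alpha_n$, gives $p_n\to0$.

To prove (2.7), use the cubic $F(p)=\operatorname{Re}p^3$. For every $i$ we have $F(a\nu_i+b\nu_i^\perp)=a^3-3ab^2$. Put $s=h_nd_{i_n}$. Since $3a^2+3as+s^2\ge(a^2+s^2)/6$,
$$F(p_n+s\nu_{i_n})-F(p_n)=s(3a_n^2+3a_ns+s^2-3b_n^2)\ge\frac{h_n(|p_n|^2+h_n^2)}{6m^3}-4h_nb_n^2.$$
The term $h_nw_n$ in (2.9) changes the value of $F$ by at most $6h_n|p_n|(3|p_n|+h_n)^2$. As $p_n\to0$, for large $n$ we obtain
$$h_n(|p_n|^2+h_n^2)\le7m^3\big(F(p_{n+1})-F(p_n)+4h_nb_n^2\big).$$
By (2.10) and Lemma 1.5(i),
$$h_n|u_n|^2\le|u_n|^2-|u_{n+1}|^2+9h_n|p_n|^2.$$
Sum these two inequalities from $k$ to $l$. The boundary terms tend to zero, and $|\hat q_n|^2\le2|p_n|^2+2|u_n|^2$. This proves (2.7). □

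We give the space of controls the product topology.

**Proposition 2.3.** *Assume (1.4) and $m\ge3$. Let $\eta>0$, and let $\mathcal I$ be a $\sigma$-compact set of controls. Suppose that each control in $\mathcal I$ satisfies $q_{n,1},q_{n,2}\to0$ and has intervals $[k,l]$, with $k$ arbitrarily large, on which*
$$\sum_{n=k}^lh_n(q_{n,1}^2+h_n^2)>\eta\Big(1+\sum_{n=k}^l\alpha_n\Big).\tag{2.11}$$
*Then there is $\varphi\in\Phi$ for which $\{x_n\}$ diverges for every control in $\mathcal I$ and every starting point.*

*Proof.* Put $\delta=\min\{\frac12,\eta/(400mK)\}$. For $\sigma=\pm1$, say that $\varphi$ has *type $\sigma$* if $\varphi(b,t)=b^2/(2+\sigma t)$ on some strip $|b|\le\epsilon$.

*Step 1. Each type is dense in $\Phi$.* Given $\varphi\in\Phi$ and $0<\epsilon\le\frac12$, set
$$\varphi_\epsilon(b,t)=\max\Big\{\varphi(b,t)-\epsilon,\ \max_{|\tau|\le\epsilon}\big(2\tau b-\tau^2(2+\sigma t)\big)\Big\}.$$
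The inner maximum is convex, lies in $[0,2\epsilon]$, and equals $b^2/(2+\sigma t)$ for $|b|\le\epsilon$. Also $\varphi\le\epsilon$ on a strip around $b=0$. Hence $\varphi_\epsilon\in\Phi$ has type $\sigma$, and $\|\varphi_\epsilon-\varphi\|_\infty\le2\epsilon$.

*Step 2. If $\varphi$ has type $\sigma$, then $\sigma t_n>\delta$ infinitely often, for every control in $\mathcal I$ and every $x_0$.* By reflection we may take $\sigma=1$. Suppose that $t_n\le\delta$ for all large $n$. By Lemma 2.2, $p_n\to0$.

In the coordinates (2.6) of the active set, $x_n$ is the point $(a_n-d_{i_n},b_n,t_n)$. Its projection $(a',b',t')$ onto $K_\varphi$ is within $|p_n|$ of $(0,0,\max\{t_n,-1\})$. So for large $n$ only the constraints $a\ge b^2/(2+t)$ and $t\ge-1$ can be active, and their gradients are independent. With $\tau=b'/(2+t')$, there are multipliers $\ell,\ell'\ge0$ such that
$$\ell=d_{i_n}+a'-a_n,\qquad b_n=(2+t'+2\ell)\tau,\qquad t'-t_n=\ell\tau^2+\ell'.$$
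For large $n$ we have $1/(2m)\le\ell\le2$, and hence $|b_n|\le7|\tau|$. Therefore
$$t_{n+1}=(1-\alpha_n)t_n+h_n(t'-t_n)\ge(1-\alpha_n)t_n+\frac{h_nb_n^2}{100m}.\tag{2.12}$$

If $\sum\alpha_n=\infty$, this gives $\liminf t_n\ge0$. If $\sum\alpha_n<\infty$, then $t_n+\delta\sum_{j<n}\alpha_j$ is bounded and eventually nondecreasing, so $t_n$ converges. In both cases $t_{l+1}-t_k\le2\delta$ for all large $k$ and all $l\ge k$. Summing (2.12),
$$\sum_{n=k}^lh_nb_n^2\le200m\delta\Big(1+\sum_{n=k}^l\alpha_n\Big).$$
By (2.7) and the choice of $\delta$, this contradicts (2.11).

*Step 3. A category argument.* Write $\mathcal I$ as an increasing union of compact sets $\mathcal I_k$. Let $\Phi_{k,\sigma}$ consist of those $\varphi$ for which, whenever $|x_0|\le k$ and the control lies in $\mathcal I_k$, some $n\ge k$ has $\sigma t_n>\delta$.

The set $K_\varphi$ depends continuously on $\varphi$ in the Hausdorff metric. Hence each $x_n$ is jointly continuous in $\varphi$, $x_0$ and the control. By compactness, $\Phi_{k,\sigma}$ is open. By Steps 1 and 2, it is dense. Baire's theorem gives a function $\varphi$ lying in all these sets. For this function, every orbit in question has $\limsup t_n\ge\delta$ and $\liminf t_n\le-\delta$. □

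*Proof of (c)$\Rightarrow$(a) in Theorem 2.1.* Suppose that (a) fails. After relabeling the indices, $h_nq_{n,1}^2\prec\alpha_n$ fails. If $(q_{n,1},q_{n,2})\not\to0$, Lemma 2.2 shows that (c) fails for every family (2.6). Otherwise, apply Proposition 2.3 to the single given control. □

We now return to (1.1) and (1.2), allowing several strict pseudocontractions. Fix $m\ge1$. By *admissible data* we mean the following.

- A Hilbert space $H$, a nonempty closed convex set $C\subset H$, and a point $x_0\in C$.
- Strict pseudocontractions $T_1,\dots,T_m$ and a Meir–Keeler contraction $S$ on $C$.
- An inverse strongly monotone $A:C\to H$ and a maximal monotone $B$ with domain in $C$, such that
$$Z=\Big(A+B+\sum_{i=1}^m(I-T_i)\Big)^{-1}(0)\ne\emptyset.$$
- Permutations $\pi_n$ of $1,\dots,m$, numbers $\gamma_n\le1$ with $\inf\gamma_n>0$, and summable tolerances $\mu_n\ge0$.

By Kirszbraun's theorem applied to $I-2\kappa A$, an inverse $\kappa$-strongly monotone mapping on $C$ extends to one on $H$. So the sum defining $Z$ is maximal monotone, and $Z$ is closed and convex. Put $T_{i,h}=(1-h)I+hT_i$ and consider
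$$\begin{cases}u_n=T_{\pi_n(m),h_n}\cdots T_{\pi_n(1),h_n}x_n,\\ z_n=\alpha_nSx_n+(1-\alpha_n)u_n,\\ x_{n+1}=\gamma_ny_n+(1-\gamma_n)x_n,\end{cases}\tag{2.13}$$
where $y_n\in C$ and $\|y_n-(I+h_nB)^{-1}(z_n-h_nAz_n)\|\le\mu_n$. For $m=1$ this is (1.1) with $\beta_n=1-h_n$.

**Theorem 2.4.** *Let $h_n\in(0,1]$, $h_n\to0$ and $\alpha_n\in[0,1)$, and suppose that $\alpha_n/h_n$ is nonincreasing. Then (2.13) converges in norm to $\bar x=Proj_ZS\bar x$ for all admissible data if and only if*
$$\sum\alpha_n=\infty,\qquad\alpha_n/h_n\to0,\qquad h_n^3\prec\alpha_n.\tag{2.14}$$

*Proof. Sufficiency.* For large $n$, one exact step of (2.13) is a nonexpansive map. So the exact orbit started from $x_N$, for large $N$, stays within $\sum_{n\ge N}\mu_n$ of the given one. We may therefore assume $\mu_n\equiv0$.

At step $n$, write $h=h_n$, $A_j=I-T_{\pi_n(j)}$ for $j\le m$, and $A_{m+1}=A$. Let $\kappa$ be a common constant of inverse strong monotonicity. Fix $v$ in the domain of $B$ and $b\in Bv$. Put
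$$w=b+\sum_jA_jv,\qquad v_j=v-h\sum_{i\le j}A_iv,\qquad r_n=\|x_n-v\|^2.$$
Let $u\in C$, $a=A_ju-A_jv$ and $h\le\kappa/2$. Since $\|v-v_{j-1}\|\le Mh$,
$$\begin{aligned}\|u-hA_ju-v_j\|^2&=\|u-v_{j-1}\|^2-2h\langle a,u-v\rangle-2h\langle a,v-v_{j-1}\rangle+h^2\|a\|^2\\&\le\|u-v_{j-1}\|^2-\kappa h\|a\|^2+Mh^3.\end{aligned}$$
Apply this to each of the $m+1$ forward steps, and call the resulting vectors $a_{n,j}$.

For the viscosity step we have $\|u_n-x_n\|\le Mh\sqrt{1+r_n}$ and, for large $n$, $\alpha_n\le h$. Hence
$$\|z_n-v_m\|^2\le\|u_n-v_m\|^2+2\alpha_n\langle Sx_n-x_n,x_n-v\rangle+M\alpha_nh(1+r_n).$$
Put $\zeta_n=z_n-h_nAz_n$. Since $v_{m+1}=v+h_nb-h_nw$, for large $n$ we obtain
$$\begin{aligned}\|\zeta_n-v-h_nb+h_nw\|^2\le{}&r_n+2\alpha_n\langle Sx_n-x_n,x_n-v\rangle-\kappa h_n\sum_j\|a_{n,j}\|^2\\&+Mh_n^3+M\alpha_nh_n(1+r_n).\end{aligned}\tag{2.15}$$
Nonexpansiveness of the resolvent and convexity give
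$$r_{n+1}\le\gamma_n\|\zeta_n-v-h_nb\|^2+(1-\gamma_n)r_n.\tag{2.16}$$

Take $v=\bar x$ and choose $b$ so that $w=0$. Then Lemma 1.4 applies with weights $\gamma_n\alpha_n$, with $W_n=r_n$, $d_n=0$ and $e_n=M(h_n^3+\alpha_nh_n)$. So $\{x_n\}$ is bounded. It remains to prove that
$$\gamma_n\alpha_nc_n\prec\gamma_n\alpha_n,\qquad\text{where }c_n=\langle S\bar x-\bar x,x_n-\bar x\rangle.\tag{2.17}$$

For general $v$ and $b$, boundedness, (2.15) and (2.16) yield
$$\|x_{n+1}-v\|^2\le\|x_n-v\|^2-2\gamma_nh_n\langle w,x_n-v\rangle+o(h_n).\tag{2.18}$$
Consider averages of $x_n$, with weights $\gamma_nh_n$, over intervals whose total weight tends to infinity. Summing (2.18) shows that any weak cluster point $\hat x$ of these averages satisfies $\langle w,v-\hat x\rangle\ge0$ for all $(v,w)$ in the graph of the sum. By maximality, $\hat x\in Z$.

Consequently, for each $\eta>0$ there is $\Lambda>0$ such that
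$$\sum_{n=k}^l\gamma_nh_n(c_n-\eta)\le\Lambda,\quad\forall\,l\ge k.$$
Indeed, if these sums were unbounded above, the corresponding averages would give $\hat x\in Z$ with $\langle S\bar x-\bar x,\hat x-\bar x\rangle\ge\eta$. Since $\alpha_n/h_n$ is nonincreasing, summation by parts gives
$$\sum_{n=k}^l\gamma_n\alpha_n(c_n-\eta)\le\Lambda\,\frac{\alpha_k}{h_k}.$$
The right side tends to zero, which proves (2.17).

*Necessity.* Take $C=H$ and $\mu_n\equiv0$ throughout. With $H=\mathbb R$, $T_i=I$, $A=B=S=0$ and $\gamma_n=\frac12$, we have $x_{n+1}=(1-\alpha_n/2)x_n$ and $\bar x=0$. This forces $\sum\alpha_n=\infty$.

Next take $T_i=I$, $A=0$, $B=I$, $S\equiv1$, $\gamma_n=1$ and $x_0=1$. Again $\bar x=0$, and $x_{n+1}$ is a convex combination of $x_n$ and $\alpha_n/(\alpha_n+h_n)$. So $\alpha_n/h_n$ is not bounded away from zero, and by monotonicity it tends to zero.

Suppose finally that these two conditions hold, so that $\sum h_n=\infty$, but that $h_n^3\prec\alpha_n$ fails. For three sets of the form (2.6), take $S=0$, $\gamma_n=1$ and
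$$T_1=Proj_{C_1},\qquad T_i=I\ \ (i\ge2),\qquad A=I-Proj_{C_2},\qquad B=I-Proj_{C_3}.$$
Here $(I+hB)^{-1}=I-\frac h{1+h}B$. Thus one step of (2.13) consists of three steps of (1.3), with indices $1,2,3$, weights $\alpha_n,0,0$, and step sizes
$$(1-\alpha_n)h_n,\qquad h_n,\qquad h_n/(1+h_n).$$
These sequences satisfy (1.4), and their imbalance tends to zero by Lemma 1.5(iv). The cubes of the middle steps alone give (2.11) for some $\eta>0$. Proposition 2.3 supplies sets for which the refined sequence diverges. Its consecutive terms differ by $o(1)$, so $\{x_n\}$ diverges too, from every starting point. □

Without regularization, the cubic condition becomes cube summability.

**Theorem 2.5.** *Let $h_n\in(0,1]$, $h_n\to0$ and $\sum h_n=\infty$. Consider (2.13) with $\alpha_n\equiv0$, $\gamma_n\equiv1$ and $\mu_n\equiv0$.*

*(i) If $\sum h_n^3<\infty$, then for all admissible data the averages $\sum_{k\le n}h_kx_k/\sum_{k\le n}h_k$ converge weakly to a point of $Z$. If moreover $B=\partial f$ for a proper lower semicontinuous convex function $f$, then $\{x_n\}$ itself converges weakly to a point of $Z$.*

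*(ii) If $\sum h_n^3=\infty$, there are admissible data in $\mathbb R^3$, with $B$ a subdifferential, for which $\{x_n\}$ diverges from every starting point.*

*Proof.* Part (ii) follows from the last construction in the preceding proof, with $\alpha_n\equiv0$.

For (i), inequalities (2.15) and (2.16) remain valid. Take any $v\in Z$, and choose $b$ so that $w=0$. They show that $\|x_n-v\|$ converges. Then (2.18) and Lemma 1.2 prove the statement about averages.

Let $B=\partial f$. Put $G(x)=f(x)-f(v)-\langle b,x-v\rangle\ge0$ and $e_n=\sum_ja_{n,j}$. Then $x_{n+1}=(I+h_n\partial G)^{-1}(x_n-h_ne_n)$. So for every $y$ with $G(y)<\infty$,
$$\|x_{n+1}-y\|^2+\|x_{n+1}-x_n+h_ne_n\|^2\le\|x_n-h_ne_n-y\|^2+2h_n\big(G(y)-G(x_{n+1})\big).\tag{2.19}$$
Take $y=v$ and note that $x_n-h_ne_n=\zeta_n-h_nb$. With (2.15), this gives
$$\sum h_n\big(G(x_{n+1})+\|e_n\|^2\big)<\infty,\qquad x_{n+1}-x_n\to0.$$

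For large $n$, the indices $k<n$ with $\sum_{j=k}^{n-1}h_j\le1$ have total weight at least $\frac12$. We can therefore choose such an index $k=k(n)\to\infty$ with $G(x_{k+1})+\|e_k\|^2\to0$. Sum (2.19) with $y=x_{k+1}$. By boundedness and the Cauchy–Schwarz inequality,
$$\|x_n-x_{k+1}\|^2\le2G(x_{k+1})+M\sum_{j=k+1}^{n-1}h_j\|e_j\|\to0.$$

Let $\hat x$ be a weak cluster point of $\{x_n\}$. Along the same subsequence, $x_{k(n)}$ and $x_{k(n)+1}$ converge weakly to $\hat x$. Hence $G(\hat x)=0$, so $b\in\partial f(\hat x)$. Put $D=A+\sum_i(I-T_i)$. Then $Dx_k+b=e_k+O(h_k)\to0$. Since $D$ has a single-valued maximal monotone extension, $D\hat x=-b$. Thus $\hat x\in Z$, and Lemma 1.2 completes the proof. □

For power sequences, Theorem 2.4 reads as follows.

**Corollary 2.6.** *Let $h_n=(n+2)^{-a}$ and $\alpha_n=(n+2)^{-b}$, where $0<a\le b$. Then (2.13) converges in norm to $\bar x$ for all admissible data if and only if $a<b\le1$ and $b<3a$.*

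The next result determines the vanishing, nonsummable parameters for which the convergence conjectured by De Pierro holds. In particular, it fails for $h_n=(n+1)^{-1/3}$, even with compact sets.

**Corollary 2.7.** *Let $m\ge3$, $h_n\in(0,1]$, $h_n\to0$ and $\sum h_n=\infty$. Given nonempty closed convex sets $C_1,\dots,C_m$, obtain $x_{n+1}$ from $x_n$ by applying each mapping $(1-h_n)I+h_nProj_{C_i}$ once, in an order that may depend on $n$.*

*(i) If $\sum h_n^3<\infty$, then $\{x_n\}$ converges weakly to a minimizer of $\sum_i\operatorname{dist}(\cdot,C_i)^2$ whenever one exists.*

*(ii) If $\sum h_n^3=\infty$, there are compact convex sets in $\mathbb R^3$ for which $\{x_n\}$ diverges for every starting point and every choice of orders.*

*Proof.* Part (i) is Theorem 2.5 with $C=H$, $T_i=Proj_{C_i}$ and $A=B=0$. For (ii), view the method as (1.3) with each step size repeated $m$ times. The controls made of consecutive permutations form a compact set. Lemma 1.5(iv) and Proposition 2.3 apply with $\eta=1$. The displacement within one pass tends to zero, so the endpoints of the passes also diverge. □

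Finally, Theorem 2.1 and Proposition 2.3 show that the Robbins–Monro condition is exact for independent sampling.

**Corollary 2.8.** *Let $m\ge3$ and $\alpha_n\equiv0$, let $\{h_n\}$ be deterministic and satisfy (1.4), and let the indices $i_n$ be independent and uniformly distributed.*

*(i) If $\sum h_n^2<\infty$, then almost surely (1.3) converges weakly to a minimizer for all problems in Theorem 2.1(b) simultaneously.*

*(ii) If $\sum h_n^2=\infty$, there are nonrandom compact convex sets $C_i\subset\mathbb R^3$ such that, almost surely, no orbit of (1.3) with $f_i=\frac12\operatorname{dist}(\cdot,C_i)^2$ converges to a minimizer.*

*Proof.* We have $\mathbb E|q_{n+1}|^2\le(1-h_n)\mathbb E|q_n|^2+h_n^2$. Thus $\mathbb E\sum h_n|q_n|^2\le\sum h_n^2$, and Theorem 2.1 gives (i).

For (ii), the bound $\xi_{n,1}^2\ge m^{-2}$ gives
$$q_{n+1,1}^2\ge(1-2h_n)q_{n,1}^2+2h_n(1-h_n)q_{n,1}\xi_{n,1}+h_n^2/m^2.$$
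The middle terms are martingale differences with conditional variances at most $4h_nq_{n,1}^2$. Their series therefore converges almost surely on the event $\sum h_nq_{n,1}^2<\infty$. Since $|q_n|\le1$ and $\sum h_n^2=\infty$, this event has probability zero.

By inner regularity, the Borel set of controls with $q_{n,1},q_{n,2}\to0$ and $\sum h_nq_{n,1}^2=\infty$ contains a $\sigma$-compact set of the same probability. Apply Proposition 2.3 to that set. Almost every remaining control has $(q_{n,1},q_{n,2})\not\to0$, and Lemma 2.2 covers these. □

Thus, for $h_n=(n+1)^{-a}$ with $\frac13<a\le\frac12$, under-relaxed projections sampled without replacement converge weakly whenever a least squares solution exists, while sampling with replacement can fail almost surely. By Lemma 1.5(iii), no control in Theorem 2.1 can weaken the requirement $h_n^3\prec\alpha_n$.

**Remark 2.9.** Exp-concavity cannot simply be omitted from Theorem 2.1. On $\mathbb R$, take $f_1(x)=x$, $f_2(x)=-x$, $f_3=0$ and $\alpha_n\equiv0$. Visit the functions cyclically, with steps $(1+1/\log k)/k$, $1/k$, $1/k$ for $k=3,4,\dots$. By (1.7) and Lemma 1.5(i), $\sum h_n|q_n|^2<\infty$, but $x_n\to-\infty$.

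We do not characterize the parameters in Theorem 2.4 when $\alpha_n/h_n$ is irregular. For general maximal monotone operators, some regularity of the Tikhonov parameter is already needed in continuous time [8].

## References

[1] M. Amini, F. Yousefian, *An iterative regularized incremental projected subgradient method for a class of bilevel optimization problems*, Proc. American Control Conference, (2019).

[2] J.-B. Baillon, P. L. Combettes, R. Cominetti, *Asymptotic behavior of compositions of under-relaxed nonexpansive operators*, J. Dyn. Games, **1** (2014), 331–346.

[3] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, (2017).

[4] D. P. Bertsekas, *Incremental proximal methods for large scale convex optimization*, Math. Program., **129** (2011), 163–195.

[5] Y. Censor, P. P. B. Eggermont, D. Gordon, *Strong underrelaxation in Kaczmarz's method for inconsistent systems*, Numer. Math., **41** (1983), 83–92.

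[6] Y. Censor, M. Zaknoon, *Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review*, Pure Appl. Funct. Anal., **3** (2018), 565–586.

[7] S. Y. Cho, A. Latif, X. Qin, *Regularization iterative algorithms for monotone and strictly pseudocontractive mappings*, J. Nonlinear Sci. Appl., **9** (2016), 3909–3919.

[8] R. Cominetti, J. Peypouquet, S. Sorin, *Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization*, J. Differential Equations, **245** (2008), 3753–3763.

[9] R. Cominetti, V. Roshchina, A. Williamson, *A counterexample to De Pierro's conjecture on the convergence of under-relaxed cyclic projections*, Optimization, **68** (2019), 3–12.

[10] A. R. De Pierro, *From parallel to sequential projection methods and vice versa in convex feasibility: results and conjectures*, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, (2001), 187–201.

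[11] H. J. Kushner, G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed., Springer, (2003).

[12] X. Li, A. Milzarek, J. Qiu, *Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality*, SIAM J. Optim., **33** (2023), 1092–1120.

[13] Z. Li, T. Wang, S. Arora, *What happens after SGD reaches zero loss? A mathematical framework*, International Conference on Learning Representations, (2022).

[14] A. Meir, E. Keeler, *A theorem on contraction mappings*, J. Math. Anal. Appl., **28** (1969), 326–329.

[15] K. Mishchenko, A. Khaled, P. Richtárik, *Random reshuffling: simple analysis with vast improvements*, Adv. Neural Inf. Process. Syst., **33** (2020).

[16] K. Mishchenko, A. Khaled, P. Richtárik, *Proximal and federated random reshuffling*, International Conference on Machine Learning, (2022).

[17] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., **73** (1967), 591–597.

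[18] G. B. Passty, *Ergodic convergence to a zero of the sum of monotone operators in Hilbert space*, J. Math. Anal. Appl., **72** (1979), 383–390.

[19] H. Robbins, S. Monro, *A stochastic approximation method*, Ann. Math. Statist., **22** (1951), 400–407.

[20] T. Suzuki, *Moudafi's viscosity approximations with Meir–Keeler contractions*, J. Math. Anal. Appl., **325** (2007), 342–352.

[21] I.-J. Wang, E. K. P. Chong, S. R. Kulkarni, *Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms*, Adv. in Appl. Probab., **28** (1996), 784–801.

[22] *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, preprint, arXiv:2612.09454, (2026).
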